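\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ERM}{\mathsf{ERM}_\Pi}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\piout}{\pi_{\mathrm{out}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Minimax Sample Complexity of Contextual Combinatorial\\
Semi-Bandits with Sparse Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

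\begin{document}
\maketitle

\begin{abstract}
We consider PAC learning in contextual combinatorial semi-bandits. The learner plays $m$ out of
$K$ actions per round, the rewards of all $K$ actions sum to at most $s$, and the goal is an
$\eps$-optimal member of a class of $N$ policies. Writing $b=\min\{s,m\}$, we show that the
minimax sample complexity is
\[
\Theta\left(\frac{s+b^2}{\eps^2}\log\frac N\delta
+\frac{K}{m\eps}\left(\frac{\log N}{\log(2+K\eps/(ms))}+\log\frac1\delta\right)\right),
\]
where $\Theta$ hides only universal constants. The upper bound holds for every finite class. The
lower bound holds when $m\le K/2$, $N\ge (K/m)^2$, $\eps\le b/32$ and $\delta\le1/16$, and it
applies already to bandit list classification. Erez and Koren (2025) proved the bound
$\widetilde O((sm/\eps^2+K^9/m^8)\log(N/\delta))$, and the best bound since, due to Erez et al.\
(2026), is $\widetilde O((sb/\eps^2+Kb/(m\eps))\log(N/\delta))$. Compared with the latter, our
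first term is smaller by a factor of order up to $m$, and our second by a factor of order at least
$b$. It follows that, as $\eps\to0$, semi-bandit feedback is as good as full information exactly
when $s=O(m^2)$. We also attain the optimal leading term with $\widetilde O(K/m)$ calls to an ERM
oracle.
\end{abstract}

\section{Introduction}

A learner in the contextual combinatorial semi-bandit (CCSB) problem repeatedly sees a context,
selects $m$ of $K$ actions, and is shown the reward of each selected action. It is compared with
the best of $N$ given policies, each of which assigns a set of $m$ actions to every context. A
typical example is a store that displays $m$ items to a visitor and records which of them are
bought. A visitor buys few items compared with the size of the catalog, so it is reasonable to
suppose that the rewards of all $K$ actions sum to at most some $s\ll K$. With binary rewards this
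is bandit multiclass list classification with at most $s$ correct labels per example.

\citet{ek25} showed that sparsity removes $K$ from the leading term of the PAC sample complexity.
Their main theorem gives an oracle-efficient algorithm that finds an $\eps$-optimal policy with
probability $1-\delta$ from
\begin{equation}\label{eq:ek}
\widetilde O\left(\left(\frac{sm}{\eps^2}+\frac{K^9}{m^8}\right)\log\frac N\delta\right)
\end{equation}
samples. Their lower bound of order $sm/\eps^2$ uses exponentially many policies, and they point
out that the factor $m$ in \eqref{eq:ek} might therefore be unnecessary. \citet{e26} later settled
the case $m=1$ up to logarithmic factors. For general $m$ they obtained
\begin{equation}\label{eq:e26}
\widetilde O\left(\left(\frac{sb}{\eps^2}+\frac{Kb}{m\eps}\right)\log\frac N\delta\right),
\qquad b=\min\{s,m\},
\end{equation}
with an algorithm that keeps a weight for every policy. To our knowledge, \eqref{eq:e26} is the
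best published bound.

With full information, $O(b^2\log(N/\delta)/\eps^2)$ samples are enough, since the reward of a
policy lies in $[0,b]$. Both bounds above multiply this by $s/m$ when $s>m$. We ask:
\emph{what does semi-bandit feedback really cost when rewards are sparse?} We show that the cost is
additive. The coefficient of $\log(N/\delta)/\eps^2$ is $s+b^2$, and we identify the remaining
term up to a constant as well.

To see where the product $sm$ comes from, let the policies be $s/m$ disjoint blocks of $m$ actions,
and let all actions in a block share one fair coin as their reward. Suppose the learner explores by
following a random policy. It then spends all $m$ observations on a single coin, and its
importance-weighted estimates have second moment of order $sm$. Suppose it keeps the probability of
each action unchanged, but makes the choices of different actions negatively correlated. Then the
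second moment falls to $O(s+m^2)$. So the policies should decide how often each action is played,
but not which actions are played together.

\subsection{Summary of Contributions}

Define
\begin{equation}\label{eq:rate}
n^\star=\frac{s+b^2}{\eps^2}\log\frac N\delta
+\frac{K}{m\eps}\left(\frac{\log N}{\log(2+u)}+\log\frac1\delta\right),
\qquad u=\frac{K\eps}{ms}.
\end{equation}
\begin{itemize}
\item Our main result is a proper learner that uses $O(n^\star)$ samples for every finite class
(Theorem~\ref{thm:main}). For $s\ge m$ it improves the first term of \eqref{eq:e26} by a factor of
order $\min\{m,s/m\}$. For example, at $s=m^2$ the coefficient drops from $m^3$ to $m^2$. For all
$s$ it improves the second term by a factor of order at least $b$. No logarithmic factors are
hidden.

\item We prove that $\Omega(n^\star)$ samples are necessary when $m\le K/2$ and $N\ge(K/m)^2$,
even for binary rewards (Theorem~\ref{thm:lower}). Hence, as $\eps\to0$, the ratio between the
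semi-bandit and full-information sample complexities is $\Theta(1+s/m^2)$.

\item We give an oracle-efficient learner with the same leading term (Theorem~\ref{thm:oracle}).
For $\eps\le1$ it loses only a factor polylogarithmic in $K/m$ in the other term. It makes
$\widetilde O(K/m)$ oracle calls, compared with $O((K/m)^5)$ in \citet{ek25}.

\item The main upper bound extends to matroid constraints. For arbitrary families of playable
sets, in contrast, the product $sm$ cannot be avoided (Proposition~\ref{prop:other}).
\end{itemize}

We keep the two-phase plan of \citet{e24fast} and \citet{ek25}: first learn how to explore, then
estimate the rewards. As in \citet{e26}, who build on \citet{cohen25}, the first phase uses
multiplicative weights. We change the plan in three ways. Sets are drawn by dependent rounding,
which removes the factor $b$ from both terms of \eqref{eq:e26}. Rewards are estimated by implicit
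exploration, so that only the best policy has to be explored well. Finally, the weights are updated
with clipped gains and a step size that may be much larger than one, which produces the divisor
$\log(2+u)$.

\subsection{Additional Related Work}

\paragraph{Combinatorial semi-bandits.}
\citet{kale10} and \citet{kad16} bound the regret against a finite policy class by
$\widetilde O(\sqrt{mKT\log N})$. \citet{qz26} study regret under general function approximation.
These bounds do not exploit sparse rewards. For single-label classification, \citet{e24fast} gave
the first PAC bound whose leading term is free of $K$.

\paragraph{Dependent rounding.}
The rounding procedure we use is due to \citet{srin01} and \citet{gandhi06}, and its matroid
version to \citet{cvz10}. \citet{uchiya10} used it in bandits with multiple plays to realize
prescribed marginals. \citet{ss18} used its negative correlation in semi-bandits with knapsack
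constraints.

\paragraph{Implicit exploration.}
This estimator comes from \citet{kocak14} and \citet{neu15}. \citet{gnp24} showed that in offline
contextual bandits it requires coverage of the comparator policy only. Lemma~\ref{lem:phase2} is a
semi-bandit version of their argument.

\paragraph{Oracles and lower bounds.}
Our oracle-efficient learner performs coordinate ascent on a logarithmic potential, in the manner
of \citet{agarwal14}. The potential is weighted by rewards, as in \citet{e24fast} and
\citet{ek25}. \citet{marinov26} uses a loss-weighted potential for first-order regret. For
single-action bandits with expert advice, the sharp dependence of the regret on $\log N$ was proved
by \citet{chase25}. Our lower bound concerns i.i.d.\ sparse instances and is proved directly.

\section{Problem Setup}

Fix integers $m,s\in[K]$, a context space $\calX$, and the family $\calA$ of all $m$-element
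subsets of $[K]$. An instance is a distribution $\calD$ on $\calX\times[0,1]^K$ under which
$\|r\|_1\le s$ almost surely. In round $t$, a fresh pair $(x_t,r_t)\sim\calD$ is drawn. The learner
sees $x_t$, chooses $a_t\in\calA$, and then sees $r_t(y)$ for each $y\in a_t$. The rewards of
different actions may be arbitrarily dependent. Throughout, logarithms are natural and
\[
b=\min\{s,m\},\qquad \mu=m/K.
\]

\paragraph{PAC setting.}
The learner knows a class $\Pi$ of $N\ge2$ maps from $\calX$ to $\calA$. The value of a policy is
$r_\calD(\pi)=\E\sum_{y\in\pi(x)}r(y)$, and $\pi^\star$ is a fixed maximizer over $\Pi$. A learner
is $(\eps,\delta)$-PAC with sample complexity $n$ if, on every instance, it stops within $n$ rounds
and returns $\piout\in\Pi$ such that $r_\calD(\pi^\star)-r_\calD(\piout)\le\eps$ with probability
at least $1-\delta$. Values lie in $[0,b]$, so we assume $0<\eps\le b$. We also assume
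$0<\delta\le1/2$.

\paragraph{ERM oracle.}
Given finitely many pairs $(x_t,\hat r_t)\in\calX\times\R_+^K$, the oracle $\ERM$ returns a policy
in $\Pi$ that maximizes $\sum_t\sum_{y\in\pi(x_t)}\hat r_t(y)$. This is the oracle of \citet{ek25}.

\paragraph{Bandit multiclass list classification.}
Here $r$ is the indicator of a set of at most $s$ correct labels. Our upper bounds cover this case,
and our lower bounds use only instances of this kind.

\paragraph{Exploration rules.}
Let $\calP=\{q\in[0,1]^K:\sum_yq(y)=m\}$. An \emph{exploration rule} $q$ assigns a vector
$q_x\in\calP$ to each context $x$. A distribution $p$ on $\Pi$ induces the rule $Q_p$ given by
$Q_{p,x}(y)=\sum_\pi p(\pi)\ind{y\in\pi(x)}$. For $q\in\calP$, we write $\Round(q)$ for the random
set with marginals $q$ provided by Lemma~\ref{lem:round} below.

\begin{algorithm}[ht]
\caption{PAC learning with rounded exploration}
\label{alg:main}
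\begin{algorithmic}
\STATE Parameters: $\beta\ge2$, $\gamma>0$, $n_1$, $n_2$. Let $\rho=\min\{\mu,1/b\}$ and
$w_1(\pi)=1/N$ for all $\pi$.
\STATE \textbf{Phase 1:}
\FOR{$t=1,\dots,n_1$}
\STATE Let $p_t=w_t/\|w_t\|_1$. Receive $x_t$ and play $a_t\sim\Round(\mu\mathbf 1)$.
\STATE For every $\pi\in\Pi$, set $w_{t+1}(\pi)=w_t(\pi)(1+\beta g_t(\pi))$, where
\[
g_t(\pi)=\min\{1,Z_t(\pi)\},\qquad
Z_t(\pi)=\frac\rho\mu\sum_{y\in\pi(x_t)\cap a_t}\frac{\gamma\,r_t(y)}{\gamma+Q_{p_t,x_t}(y)}.
\]
\ENDFOR
\STATE Let $q=Q_{\hat p}$, where $\hat p=\frac1{n_1}\sum_{t=1}^{n_1}p_t$.
\STATE \textbf{Phase 2} (on fresh rounds)\textbf{:}
\FOR{$t=1,\dots,n_2$}
\STATE Receive $x_t$, play $a_t\sim\Round(q_{x_t})$, and set
$\hat r_t(y)=\dfrac{r_t(y)\ind{y\in a_t}}{q_{x_t}(y)+\gamma}$ for all $y$.
\ENDFOR
\STATE Return $\piout=\ERM(\{(x_t,\hat r_t)\}_{t=1}^{n_2})$.
\end{algorithmic}
\end{algorithm}

\section{Main Result: Agnostic PAC Setting}\label{sec:main}

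Our learner is Algorithm~\ref{alg:main}. Recall $n^\star$ and $u$ from \eqref{eq:rate}.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with $\beta=2+\sqrt u$, $\gamma=\eps/(24\beta s)$, and
\begin{align}
n_1&=\left\lceil\frac{24}{\rho\eps}
\left(\frac{\log N}{\log(1+\beta)}+2\log\frac4\delta\right)\right\rceil,\nonumber\\
n_2&=\left\lceil\frac8\eps\max\left\{\frac1\gamma,\frac{4b^2}\eps\right\}
\log\frac{4N}\delta\right\rceil.\label{eq:n2}
\end{align}
Then it is $(\eps,\delta)$-PAC, and $n_1+n_2=O(n^\star)$. In particular, its sample complexity is
\[
O\left(\left(\frac{s+\min\{s,m\}^2}{\eps^2}+\frac K{m\eps}\right)\log\frac N\delta\right).
\]
\end{theorem}

A round of Algorithm~\ref{alg:main} takes time $O(Nm+K)$. For classes too large to enumerate,
Appendix~\ref{app:oracle} replaces Phase~1 by a procedure that searches $\Pi$ only through the
oracle.

\begin{theorem}\label{thm:oracle}
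Algorithm~\ref{alg:oracle} is $(\eps,\delta)$-PAC with sample complexity
\[
O\left(\left(\frac{s+\min\{s,m\}^2}{\eps^2}
+\frac{K\log^6(2K/m)}{m\min\{\eps,1\}}\right)\log\frac N\delta\right).
\]
It calls $\ERM$ at most $O((K/m)\log^3(2K/m))$ times. Apart from these calls, its running time is
polynomial in $K$ and the number of samples.
\end{theorem}

We have $s+b^2\le2sm$ and $z/\eps\le z^2+1/\eps^2$ for all $z$. So, up to constants,
Theorem~\ref{thm:oracle} is never worse than the main theorem of \citet{ek25}, in samples or in
oracle calls.

\subsection{Analysis}

The two phases are linked by a single quantity, the \emph{deficit} of an exploration rule:
\begin{equation}\label{eq:deficit}
U(q)=\E_{(x,r)\sim\calD}\left[\sum_{y\in\pi^\star(x)}r(y)\,\frac{\gamma}{\gamma+q_x(y)}\right].
\end{equation}
It is the amount by which Phase~2 underestimates the value of $\pi^\star$ in expectation. The three
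lemmas below are proved in Appendix~\ref{app:upper}.

\paragraph{Drawing a set.}
The first lemma is known \citep{srin01,gandhi06}. It says that, for the moments we need, a set of
exactly $m$ actions can behave as well as independent choices do.

\begin{lemma}\label{lem:round}
For every $q\in\calP$, one can draw $a=\Round(q)\in\calA$ in time $O(K)$ with
$\Prob[y\in a]=q(y)$ for all $y$, so that
\begin{align}
\E\exp\Big(\sum_{y\in a}v(y)\Big)&\le\prod_y\big(1+q(y)(e^{v(y)}-1)\big)
&&\text{if $v\in\R_+^K$ or $-v\in\R_+^K$},\label{eq:mgf}\\
\E\Big(\sum_{y\in a}v(y)\Big)^2&\le\Big(\sum_yq(y)v(y)\Big)^2+\sum_yq(y)v(y)^2
&&\text{if $v\in\R_+^K$}.\label{eq:second}
\end{align}
\end{lemma}

\paragraph{Learning an exploration rule.}
In Phase~1 a policy gains weight when it recommends a rewarding action that the current mixture
neglects. Sparsity limits the gain of the mixture itself, so the total weight grows slowly. The
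weight of $\pi^\star$ is at most the total weight, so $\pi^\star$ cannot be neglected for long.

\begin{lemma}\label{lem:phase1}
For any $\beta\ge2$, $\gamma>0$ and $n_1\ge1$, with probability at least $1-\delta/2$,
\[
U(Q_{\hat p})\le\frac4{\rho n_1}\left(\frac{\log N}{\log(1+\beta)}+2\log\frac4\delta\right)
+4\beta\gamma s.
\]
\end{lemma}

\paragraph{Estimating rewards.}
The term $\gamma$ in the denominator of $\hat r_t$ prevents large overestimates for all policies,
however poorly they are explored. Underestimates matter only for $\pi^\star$, and the deficit
controls them. The resulting bound does not involve $K$.

\begin{lemma}\label{lem:phase2}
Let $\gamma>0$, and let $q$ be a fixed exploration rule with $U(q)\le\eps/3$. Then Phase~2, with
$n_2$ as in \eqref{eq:n2}, returns an $\eps$-optimal policy with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
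With the stated parameters, each of the two terms in Lemma~\ref{lem:phase1} is at most $\eps/6$.
Applying Lemma~\ref{lem:phase2} conditionally on Phase~1 gives the PAC guarantee.

It remains to count samples. We have $1/\rho\le K/m+b$, $b/\eps\le b^2/\eps^2$ and
$\log(1+\beta)\ge\frac12\log(2+u)$. Hence $n_1=O(n^\star)$. Next,
$n_2=O((\beta s+b^2)\log(N/\delta)/\eps^2)$. For $u\ge1$ we have $\log(2+u)\le2\sqrt u$, so
$\beta\le3+2u/\log(2+u)$ for all $u>0$. Since $su/\eps^2=K/(m\eps)$,
\[
\frac{\beta s}{\eps^2}\le\frac{3s}{\eps^2}+\frac{2K}{m\eps\log(2+u)}.
\]
Thus $n_2=O(n^\star)$.
\end{proof}

\subsection{Lower Bound}

Every term in \eqref{eq:rate} is necessary.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds. Let $m\le K/2$, $s\in[K]$,
$N\ge(K/m)^2$, $\eps\le b/32$ and $\delta\le1/16$. There is a class of $N$ policies on a finite
context space for which every $(\eps,\delta)$-PAC learner has sample complexity at least
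$cn^\star$. This remains true if the learner need only succeed on instances with binary rewards.
Even with full information, $cb^2\log(N/\delta)/\eps^2$ samples are necessary.
\end{theorem}

\begin{proof}[Proof (sketch; the full proof is in Appendix~\ref{app:lower})]
Split the actions into about $K/m$ blocks of size $m$. In each context, every policy recommends an
independent uniformly random block. Each action has mean reward about $s/K$, and the actions of one
hidden policy receive a bonus of order $\eps/m$. Observing one such action yields information of
order $(\eps/m)\log(1+u)$. Until the likelihood ratio of the hidden policy is polynomially large in
$N$, the learner observes only $O(m^2/K)$ such actions per round on average. It therefore needs
order $K\log N/(m\eps\log(1+u))$ rounds, which accounts for both the $s/\eps^2$ and the $K/(m\eps)$
terms in $\log N$. Reversing the divergence gives the terms in $\log(1/\delta)$. A second family of
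instances, in which $b$ rewards move together, gives the term $b^2/\eps^2$.
\end{proof}

The freedom to mix actions from different policies is essential, and a matroid leaves enough of it.
The next result is proved in Appendix~\ref{app:other}.

\begin{proposition}\label{prop:other}
Suppose the learner and the policies are restricted to a subfamily $\calA'\subseteq\calA$.
\begin{enumerate}
\item[(a)] Let $\calA'$ be the bases of a matroid whose base polytope contains a point with all
coordinates at least $\mu_0>0$. Then the sample complexity is $O(n^\star)$, with $K/m$ replaced by
$1/\mu_0$ in \eqref{eq:rate}, including in $u$.
\item[(b)] Let $\calA'$ consist of $\lfloor K/m\rfloor$ disjoint sets. If $s\ge m$ and the
conditions of Theorem~\ref{thm:lower} hold, then some class of $N$ policies requires
$\Omega(sm\log(N/\delta)/\eps^2)$ samples.
\end{enumerate}
\end{proposition}

\section{Conclusion and Open Problems}

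For $m\le K/2$ and $N\ge(K/m)^2$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the
minimax sample complexity of sparse CCSB, and of bandit list classification, up to a constant. The
following questions are not settled here.

\paragraph{Small classes.}
Our lower bound needs some condition on $N$, because $N$ policies use at most $mN$ actions in any
context. We have not determined the exact rate for $N<(K/m)^2$.

\paragraph{Optimal rates with an oracle.}
Theorem~\ref{thm:oracle} has the optimal leading term, but its other term exceeds the one in
\eqref{eq:rate}. We do not know whether an oracle-efficient learner can achieve $O(n^\star)$.

\paragraph{Other families of sets.}
For $s\ge m$, Proposition~\ref{prop:other} shows that the leading coefficient is $O(s+m^2)$ for
matroids and $\Omega(sm)$ for disjoint sets. It would be useful to know where paths and matchings
fall in this range.

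\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Rounding and the Two Phases}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The coordinates of $q$ sum to an integer. So if $q$ is not integral, it has two fractional
coordinates $i$ and $j$. Let $d_+=\min\{1-q(i),q(j)\}$ and $d_-=\min\{q(i),1-q(j)\}$. With
probability $d_-/(d_++d_-)$, add $d_+(e_i-e_j)$ to $q$. Otherwise subtract $d_-(e_i-e_j)$. This
step has mean zero, stays in $\calP$, and makes at least one more coordinate integral. After at
most $K$ steps we reach the indicator of a set $a\in\calA$ with the required marginals.

Let $\Psi(q)$ be the right side of \eqref{eq:mgf}. All its factors are positive. Along the
direction $e_i-e_j$ it is a polynomial of degree at most two, whose quadratic coefficient is a
positive multiple of $-(e^{v(i)}-1)(e^{v(j)}-1)\le0$. By Jensen's inequality, no step increases
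$\E\Psi$. At the end $\Psi=\exp(\sum_{y\in a}v(y))$, which proves \eqref{eq:mgf}.

Now apply \eqref{eq:mgf} with $v=\log2$ on two coordinates $y\ne y'$ and $v=0$ elsewhere. This
gives $\Prob[y,y'\in a]\le q(y)q(y')$. Expanding the square proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase1}]
Write $\E_t$ for expectation given everything before round $t$.

\emph{The total weight grows slowly.} Each action belongs to $a_t$ with probability $\mu$,
independently of $(x_t,r_t)$. Therefore
\[
\sum_\pi p_t(\pi)\,\E_tg_t(\pi)\le\sum_\pi p_t(\pi)\,\E_tZ_t(\pi)
=\rho\,\E_t\sum_yr_t(y)\frac{\gamma\,Q_{p_t,x_t}(y)}{\gamma+Q_{p_t,x_t}(y)}\le\rho\gamma s.
\]
Hence $\E_t\|w_{t+1}\|_1\le(1+\beta\rho\gamma s)\|w_t\|_1$. By Markov's inequality, with
probability at least $1-\delta/4$ we have
$\|w_{n_1+1}\|_1\le(4/\delta)\exp(n_1\beta\rho\gamma s)$.

For $g\in[0,1]$ we have $1+\beta g\ge(1+\beta)^g$. Thus
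$w_{n_1+1}(\pi^\star)\ge N^{-1}(1+\beta)^{\sum_tg_t(\pi^\star)}$. Since $\log(1+\beta)\ge1$, on the
above event
\begin{equation}\label{eq:gains}
\sum_{t=1}^{n_1}g_t(\pi^\star)\le\frac{\log N}{\log(1+\beta)}+\log\frac4\delta
+n_1\beta\rho\gamma s.
\end{equation}

\emph{Clipping loses at most half of the mean.} Condition on the past and on $(x_t,r_t)$. Then
$Z=Z_t(\pi^\star)$ has the form $\sum_{y\in a_t}v(y)$ with $0\le v(y)\le\rho/\mu\le1$. Its
conditional mean satisfies $\bar Z\le\rho\sum_{y\in\pi^\star(x_t)}r_t(y)\le\rho b\le1$. By
\eqref{eq:second}, its conditional second moment is at most $\bar Z^2+\bar Z\le2\bar Z$. Since
$\min\{1,Z\}\ge Z-Z^2/4$, the conditional mean of $g_t(\pi^\star)$ is at least $\bar Z/2$.
Averaging over $(x_t,r_t)$ gives
\begin{equation}\label{eq:clip}
\E_tg_t(\pi^\star)\ge\frac\rho2\,U(Q_{p_t}).
\end{equation}

\emph{Conclusion.} For $g\in[0,1]$ we have $e^{-g}\le1-g/2$. So
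$\exp\sum_{t'\le t}\big(\frac12\E_{t'}g_{t'}(\pi^\star)-g_{t'}(\pi^\star)\big)$ is a
supermartingale. Markov's inequality and \eqref{eq:clip} show that, with probability at least
$1-\delta/4$,
\[
\frac\rho4\sum_{t=1}^{n_1}U(Q_{p_t})\le\sum_{t=1}^{n_1}g_t(\pi^\star)+\log\frac4\delta.
\]
The map $p\mapsto U(Q_p)$ is convex, so $U(Q_{\hat p})\le\frac1{n_1}\sum_tU(Q_{p_t})$. Combining
these two inequalities with \eqref{eq:gains} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase2}]
Let $\lambda=\min\{\gamma,\eps/(4b^2)\}$, so that $\log(4N/\delta)/(\lambda n_2)\le\eps/8$. For a
generic round, put $R(\pi)=\sum_{y\in\pi(x)}r(y)\in[0,b]$ and
$\hat R(\pi)=\sum_{y\in\pi(x)}\hat r(y)$. Let $\bar R(\pi)$ be the average of $\hat R(\pi)$ over
the $n_2$ independent rounds. The output maximizes $\bar R$.

\emph{No policy is overestimated by much.} Fix $(x,r)$ and an action $y$ with $q_x(y)>0$. Then
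$z=\lambda r(y)/(q_x(y)+\gamma)$ lies in $[0,1)$, and $e^z-1\le z/(1-z)$ gives
\[
q_x(y)(e^z-1)\le\frac{q_x(y)\,\lambda r(y)}{q_x(y)+\gamma-\lambda r(y)}\le\lambda r(y).
\]
If $q_x(y)=0$, the left side is zero. So \eqref{eq:mgf} yields
$\E[e^{\lambda\hat R(\pi)}\mid x,r]\le e^{\lambda R(\pi)}$. By Hoeffding's lemma,
$\E e^{\lambda\hat R(\pi)}\le\exp(\lambda r_\calD(\pi)+\lambda^2b^2/8)$. A Chernoff bound and a
union bound show that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:over}
\bar R(\pi)\le r_\calD(\pi)+\frac{\lambda b^2}8+\frac\eps8\qquad\text{for all }\pi\in\Pi.
\end{equation}

\emph{The best policy is not underestimated by much.} Write $U=U(q)$. Then
$\E\hat R(\pi^\star)=r_\calD(\pi^\star)-U$, and \eqref{eq:second} gives
\[
\E\hat R(\pi^\star)^2\le b^2+\E\sum_{y\in\pi^\star(x)}\frac{q_x(y)r(y)^2}{(q_x(y)+\gamma)^2}
\le b^2+\frac U\gamma.
\]
Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, together with $\lambda\le\gamma$, we get
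\[
\E e^{-\lambda\hat R(\pi^\star)}
\le\exp\left(-\lambda\Big(r_\calD(\pi^\star)-\frac{3U}2-\frac{\lambda b^2}2\Big)\right).
\]
So, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:under}
\bar R(\pi^\star)\ge r_\calD(\pi^\star)-\frac{3U}2-\frac{\lambda b^2}2-\frac\eps8.
\end{equation}
When \eqref{eq:over} and \eqref{eq:under} both hold,
\[
r_\calD(\pi^\star)-r_\calD(\piout)\le\frac{3U}2+\frac{5\lambda b^2}8+\frac\eps4
\le\Big(\frac12+\frac5{32}+\frac14\Big)\eps<\eps.\qedhere
\]
\end{proof}

\subsection{The Oracle-Efficient Algorithm}\label{app:oracle}

For $W\in\R_+^\Pi$, write $|W|=\|W\|_1$ and define
\[
c_W(x,y)=1+\sum_\pi W(\pi)\ind{y\in\pi(x)},\qquad
F(W)=\E\sum_yr(y)\log c_W(x,y).
\]
We increase $F$ greedily, one policy at a time. There are two difficulties. First, a batch of
samples can be overfitted by the policies chosen on it. We therefore use several fresh batches with
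slowly rising thresholds, and show that nothing is added on the last one. Second, greedy selection
can overshoot the desired total weight by a logarithmic factor, which would enter the leading term.
We therefore halve the weights and repeat, and keep the lightest result.

In this subsection the parameters are
\[
\gamma=\frac\eps{288s},\qquad\nu=\max\{\gamma,\mu\}\le1,\qquad\tau=s\nu.
\]
Let $J$ be the least positive integer with $2^{J-1}>4J/\nu$. Then $J\ge6$ and $J=O(\log(2K/m))$.
Set
\[
\bar k=\Big\lceil\frac{3J}\nu\Big\rceil<2^{J-1},\qquad
\alpha=\frac1{16J},\qquad
A=J\Big(\frac1\mu+4s\Big),\qquad
n_0=\Big\lceil\frac A{\alpha^2\tau}\log\frac{16NJ^2}\delta\Big\rceil,
\]
and let $\tau_j=(1+j/J)\tau$ for $j\in[J]$.

\begin{algorithm}[ht]
\caption{Oracle-efficient PAC learning}
\label{alg:oracle}
\begin{algorithmic}
\STATE Let $W^{(0)}=0$.
\FOR{$i=1,\dots,J$}
\STATE Set $W\leftarrow W^{(i-1)}/2$.
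\FOR{$j=1,\dots,J$}
\STATE Play $a_t\sim\Round(\mu\mathbf 1)$ for a fresh batch of $n_0$ rounds, and define
\[
\widehat F(V)=\frac1{n_0\mu}\sum_{t=1}^{n_0}\sum_{y\in a_t}r_t(y)\log c_V(x_t,y).
\]
\STATE Repeat at most $\bar k$ times: find $\pi$ maximizing $\widehat F(W+e_\pi)-\widehat F(W)$. If
the maximum exceeds $\tau_j$, set $W\leftarrow W+e_\pi$. Otherwise end this batch.
\ENDFOR
\STATE Set $W^{(i)}\leftarrow W$.
\ENDFOR
\STATE Let $W$ have the least norm among $W^{(1)},\dots,W^{(J)}$. If $|W|>8/\nu$, reset $W=0$.
\STATE Let $q_x(y)=\frac\nu{16}(c_W(x,y)-1)+\big(1-\frac\nu{16}|W|\big)\mu$.
\STATE Run Phase~2 of Algorithm~\ref{alg:main} with $q$, $\gamma$, and $n_2$ from \eqref{eq:n2}.
\end{algorithmic}
\end{algorithm}

Each maximization is one call to $\ERM$, with the nonnegative rewards
$r_t(y)\ind{y\in a_t}\log(1+1/c_W(x_t,y))$. Each $q_x$ is a convex combination of $\mu\mathbf 1$
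and indicators of $m$-sets, so it belongs to $\calP$. Below, a \emph{multiset} is a nonnegative
integer vector indexed by $\Pi$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, the following holds in all $J^2$ batches. Let $V$ be the
value of $W$ when the batch begins. For multisets $D,D'$ with $1\le|D'|\le\bar k$, let
$\Gamma=F(V+D+D')-F(V+D)$, and let $\widehat\Gamma$ be the same difference for $\widehat F$. Then
\[
|\widehat\Gamma-\Gamma|\le\alpha\Gamma+\alpha\tau(|D|+|D'|).
\]
\end{lemma}

\begin{proof}
Condition on the past, which fixes $V$, and fix $D$ and $D'$. The function
$h=\log(c_{V+D+D'}/c_{V+D})$ satisfies $0\le h\le\log(1+\bar k)\le J$. The quantity
$\widehat\Gamma$ is an average of $n_0$ independent copies of
$H=\mu^{-1}\sum_{y\in a}r(y)h(x,y)$. Put $\bar H=\sum_yr(y)h(x,y)$. Then $0\le\bar H\le sJ$ and
$\E\bar H=\Gamma$.

Take $\lambda=\pm\alpha/A$ and $\lambda'=\lambda+\lambda^2J/\mu$. Then $|\lambda|J/\mu\le1$,
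$|\lambda'|\le2|\lambda|$ and $|\lambda'|sJ\le1$. We use $e^z\le1+z+z^2$ for $|z|\le1$ twice.
Together with \eqref{eq:mgf}, it gives $\E[e^{\lambda H}\mid x,r]\le e^{\lambda'\bar H}$. It then
gives
\[
\E e^{\lambda H}\le\exp\big(\lambda'\Gamma+(\lambda')^2sJ\,\Gamma\big)
\le\exp(\lambda\Gamma+\lambda^2A\Gamma)=\exp(\lambda\Gamma+|\lambda|\alpha\Gamma).
\]
With $k=|D|+|D'|$, a Chernoff bound shows that the claim fails for this pair with probability at
most $2\exp(-n_0\alpha^2\tau k/A)\le2(\delta/(16NJ^2))^k$. There are at most $kN^k\le(2N)^k$ pairs
of total size $k$. Summing over $k\ge1$ gives at most $\delta/(2J^2)$ per batch.
\end{proof}

\begin{lemma}\label{lem:greedy}
On the event of Lemma~\ref{lem:conc}, we have $\min_{i\in[J]}|W^{(i)}|\le8/\nu$ and
\begin{equation}\label{eq:grad}
\E\sum_{y\in\pi(x)}\frac{r(y)}{c_{W^{(i)}}(x,y)}\le6\tau
\qquad\text{for all }i\in[J]\text{ and }\pi\in\Pi.
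\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and let $V_0=W^{(i-1)}/2$. Let $D_j$ be the multiset added in batch $j$, and put
$k_j=|D_j|$ and $V_j=V_{j-1}+D_j$.

\emph{Added policies increase $F$.} Batch $j$ increases its own $\widehat F$ by at least
$k_j\tau_j$. If $k_j\ge1$, apply Lemma~\ref{lem:conc} with $(D,D')=(0,D_j)$. Since
$\tau\le\tau_j\le2\tau$,
\begin{equation}\label{eq:low}
F(V_j)-F(V_{j-1})\ge\frac{k_j(\tau_j-\alpha\tau)}{1+\alpha}
\ge k_j(\tau_j-3\alpha\tau)\ge\frac{k_j\tau}2.
\end{equation}
This is trivial if $k_j=0$. The left side is at most $s\log(1+\bar k)\le sJ$, so
$k_j\le2J/\nu<\bar k$. The batch therefore ended because no policy had empirical gain above
$\tau_j$.

\emph{Little gain is left after a batch.} For $c\ge1$ and integers $k\ge0$, we have
$\log(1+k/c)\le k\log(1+1/c)$. Hence the empirical function of batch $j$ satisfies
$\widehat F(V_j+D')-\widehat F(V_j)\le|D'|\tau_j$ for every multiset $D'$. Lemma~\ref{lem:conc}
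with $D=D_j$ gives, for $1\le|D'|\le\bar k$,
\begin{equation}\label{eq:up}
F(V_j+D')-F(V_j)\le\frac{|D'|(\tau_j+\alpha\tau)+\alpha\tau k_j}{1-\alpha}
\le|D'|(\tau_j+4\alpha\tau)+2\alpha\tau k_j.
\end{equation}

\emph{The last batch adds nothing.} Let $j<J$ and suppose $k_{j+1}\ge1$. Take $D'=D_{j+1}$ in
\eqref{eq:up}, and compare with \eqref{eq:low} for batch $j+1$. Since
$\tau_{j+1}-\tau_j=16\alpha\tau$, we obtain $9k_{j+1}\le2k_j$. So $k_{j+1}\le k_j/2$ in all cases,
and $k_J\le\bar k/2^{J-1}<1$. Thus $k_J=0$, and \eqref{eq:up} with $j=J$ and $D'=e_\pi$ gives
$F(W^{(i)}+e_\pi)-F(W^{(i)})\le3\tau$. Now \eqref{eq:grad} follows from $\log(1+1/c)\ge1/(2c)$ for
$c\ge1$.

\emph{Some iterate is light.} Let $d_i=\sum_jk_j\le2\bar k$ be the number of additions in
iteration $i$. Then $|W^{(i)}|=|W^{(i-1)}|/2+d_i\le4\bar k$. Consequently,
\[
F(W^{(J)})\le s\log(1+4\bar k)\le s(J+1)\log2\le sJ.
\]
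Also $F(0)=0$, and $F(W/2)\ge F(W)-s\log2$ because $c_{W/2}\ge c_W/2$. Summing \eqref{eq:low} over
all batches gives
\[
\frac\tau2\sum_{i=1}^Jd_i\le\sum_{i=1}^J\big(F(W^{(i)})-F(W^{(i-1)}/2)\big)
\le F(W^{(J)})+sJ\log2\le2sJ.
\]
Therefore $\sum_{i=1}^J|W^{(i)}|\le2\sum_id_i\le8J/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
On the event of Lemma~\ref{lem:conc}, the vector $W$ is not reset and $\nu|W|/16\le1/2$. Since
$\gamma+\mu/2\ge\nu/2$, we have $\gamma+q_x(y)\ge\nu c_W(x,y)/16$. By \eqref{eq:grad},
\[
U(q)\le\frac{16\gamma}\nu\cdot6\tau=96\gamma s=\frac\eps3.
\]
Lemma~\ref{lem:phase2} now gives the PAC guarantee, with $n_2=O((s+b^2)\log(N/\delta)/\eps^2)$.

The batches use $J^2n_0$ samples. We have
\[
\frac{1/\mu+4s}{s\nu}\le\frac{288}{\mu\eps}+\frac4\mu
\qquad\text{and}\qquad
\log\frac{16NJ^2}\delta=O\Big(J\log\frac N\delta\Big).
\]
Hence $J^2n_0=O(J^6\log(N/\delta)/(\mu\min\{\eps,1\}))$. The number of oracle calls is at most
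$J^2\bar k+1=O(J^3/\mu)$. The same quantity bounds the support of $W$, which gives the running
time.
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

We begin with a testing lemma. The function $o_i(x,a)$ below measures how much the play $a$ reveals
about policy $i$.

\begin{lemma}\label{lem:test}
Let $\Pi=\{\pi_1,\dots,\pi_N\}$ with $N\ge4$, let $\delta\le1/16$, and put $M=N^{1/4}$. Let
$\calD_0,\dots,\calD_N$ be instances with the same context distribution. Suppose that for
$i\in[N]$, $\pi_i$ is the only $\eps$-optimal policy under $\calD_i$. Let $O_i^{x,a}$ be the law of
the feedback under $\calD_i$ given context $x$ and play $a$, and suppose that for each $(x,a)$
these laws have a common finite support. Assume there are constants $0<\kappa_0\le\kappa_1$ and
$\omega>0$, and functions $o_i\ge0$, such that:
\begin{enumerate}
\item[(i)] $\KL(O_0^{x,a}\|O_i^{x,a})\le\kappa_0\,o_i(x,a)$ and
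$\KL(O_i^{x,a}\|O_0^{x,a})\le\kappa_1\,o_i(x,a)$ for all $i\in[N]$, $x$ and $a$;
\item[(ii)] $\E_x\max_a\sum_iw_i\,o_i(x,a)\le\omega(N+\|w\|_1)$ for every $w\in[0,M]^N$.
\end{enumerate}
Then the sample complexity $n$ of any learner that is $(\eps,\delta)$-PAC on these instances
satisfies
\[
n\ge\max\left\{\frac{\log(1/\delta)}{16\kappa_0\omega},\ \frac{\log N}{48\kappa_1\omega}\right\}.
\]
\end{lemma}

\begin{proof}
We may assume that the learner uses exactly $n$ rounds. Let $\Prob_i$ be the law under $\calD_i$ of
the transcript, including the learner's random seed, and let $\E_i$ be the corresponding
expectation.

\emph{Dependence on $\delta$.} The chain rule, (i), and (ii) with $w=\mathbf 1$ give
$\sum_i\KL(\Prob_0\|\Prob_i)\le2\kappa_0\omega nN$. At most one index has
$\Prob_0[\piout=\pi_i]>1/2$. So some $i$ has both $\Prob_0[\piout\ne\pi_i]\ge1/2$ and
$\KL(\Prob_0\|\Prob_i)\le4\kappa_0\omega n$. Since $\Prob_i[\piout\ne\pi_i]\le\delta$, data
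processing gives
\begin{equation}\label{eq:deltabound}
4\kappa_0\omega n\ge\frac12\log\frac1\delta-\log2\ge\frac14\log\frac1\delta.
\end{equation}

\emph{Dependence on $N$.} Let $\Lambda_t(i)$ be the likelihood ratio of $\Prob_i$ to $\Prob_0$ on
the first $t$ rounds, with $\Lambda_0(i)=1$. Let $\sigma_i$ be the first $t$ with
$\Lambda_t(i)>M$, or $\infty$ if there is none. The weights
\[
w_t(i)=\Lambda_{t-1}(i)\ind{\sigma_i\ge t}
\]
are determined before round $t$. They lie in $[0,M]$ and satisfy $\E_0w_t(i)\le1$.

Put $I_i=\E_i\log\Lambda_{n\wedge\sigma_i}(i)$. Given the past, the law of $(x_t,a_t)$ is the same
in all instances. So (i) and a change of measure give
\[
I_i\le\kappa_1\sum_{t=1}^n\E_i\big[\ind{\sigma_i\ge t}\,o_i(x_t,a_t)\big]
=\kappa_1\sum_{t=1}^n\E_0\big[w_t(i)\,o_i(x_t,a_t)\big].
\]
The context $x_t$ is independent of $w_t$, so (ii) yields $\frac1N\sum_iI_i\le2\kappa_1\omega n$.

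For the other direction, write $\Lambda=\Lambda_{n\wedge\sigma_i}(i)$. The negative part of
$\log\Lambda$ satisfies $\E_i(\log\Lambda)_-=\E_0[\Lambda(\log\Lambda)_-]\le1/e$. Therefore
$I_i\ge\Prob_i[\sigma_i\le n]\log M-1/e$. On the event $\sigma_i>n$ we have $\Lambda_n(i)\le M$, so
\[
1-\delta\le\Prob_i[\piout=\pi_i]\le\Prob_i[\sigma_i\le n]+M\,\Prob_0[\piout=\pi_i].
\]
Averaging over $i$ gives $\frac1N\sum_i\Prob_i[\sigma_i\le n]\ge1-\delta-N^{-3/4}\ge1/2$. Hence
$\frac18\log N\le2\kappa_1\omega n+1/e$. Finally, \eqref{eq:deltabound} and $\kappa_0\le\kappa_1$
imply $4\kappa_1\omega n\ge\log2>1/e$. Thus $\frac18\log N\le6\kappa_1\omega n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lfloor K/m\rfloor\ge2$ and $K_0=\ell m$, so that $K/2\le K_0\le K$ and
$N\ge\ell^2\ge4$. Split $[K_0]$ into blocks $B_1,\dots,B_\ell$ of $m$ consecutive actions. Actions
outside $[K_0]$ always have reward zero. Take $\calX=[\ell]^N$ and $\pi_i(x)=B_{x(i)}$. We apply
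Lemma~\ref{lem:test} to two families of instances.

\paragraph{The first family.}
The context is uniform on $[\ell]^N$. Let $G=\min\{s,K_0\}\ge b$, and split $[K_0]$ into $G$
\emph{groups}, the residue classes modulo $G$. A group has at most $2K_0/G$ actions, and it meets
each block in at most $\lceil m/G\rceil\le2m/b$ actions. Set
\[
\theta=\frac G{8K_0}\ge\frac s{8K},\qquad\Delta=\frac{4\eps}m,\qquad z=\frac\Delta\theta\le32u.
\]
Given $x$, the groups independently select at most one action each. Selected actions have reward
one and all others have reward zero. Under $\calD_0$, each action of $[K_0]$ is selected with
probability $\theta$. Under $\calD_i$, action $y$ is selected with probability
$\theta+\Delta\ind{y\in\pi_i(x)}$. Within a group these probabilities sum to at most
$1/4+8\eps/b\le1/2$. So the instances are well defined, and $\|r\|_1\le G\le s$ always.

Under $\calD_i$, the policy $\pi_i$ has value $m\theta+m\Delta$, and every other policy has value
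$m\theta+m\Delta/\ell$. The gap is at least $2\eps$.

To check (i), fix $x$, $a$, $i$ and a group. Let $k$ be the number of its actions in
$a\cap\pi_i(x)$. The feedback from this group is either a played action that was selected, or the
outcome ``none''. The two laws differ on $k$ outcomes, where they equal $\theta$ and
$\theta+\Delta$. They also differ by $k\Delta$ on ``none'', which has probability at least $1/2$
under both.

Write the divergence as a sum over outcomes of $\phi(p,p')=p\log(p/p')-p+p'\ge0$. We have
\[
\phi(p,p')\le\frac{(p-p')^2}{p'}
\qquad\text{and}\qquad
\phi(p,p')\le\phi(p,p')+\phi(p',p)=(p-p')\log\frac p{p'}.
\]
Since $k(\theta+\Delta)\le1/2$, the outcome ``none'' contributes at most
$2k^2\Delta^2\le k\Delta z/(1+z)$ in either direction. Each of the other $k$ outcomes contributes
at most $\Delta z/(1+z)$ to $\KL(O_0\|O_i)$, and at most $\Delta\log(1+z)$ to $\KL(O_i\|O_0)$. Now
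sum over the independent groups and use $z/(1+z)\le\log(1+z)$. This proves (i) with
\[
o_i(x,a)=\frac{|a\cap\pi_i(x)|}m,\qquad\kappa_0=\frac{8\eps z}{1+z},\qquad
\kappa_1=8\eps\log(1+z)\ge\kappa_0.
\]

To check (ii), let $S_j=\sum_iw_i\ind{x(i)=j}$. For every $a$,
\[
\sum_iw_i\,o_i(x,a)=\sum_j\frac{|a\cap B_j|}m\,S_j\le\max_jS_j.
\]
The coordinates of $x$ are independent, and $e^v-1\le2v$ on $[0,1]$. Hence
$\E e^{S_j/M}\le\exp(2\|w\|_1/(M\ell))$. Jensen's inequality then gives
\[
\E\max_jS_j\le M\log\sum_j\E e^{S_j/M}\le M\log\ell+\frac{2\|w\|_1}\ell.
\]
Since $\ell\log\ell\le\ell^{3/2}\le N^{3/4}$, we have $M\log\ell\le N/\ell$. So (ii) holds with
$\omega=2/\ell\le4m/K$.

Lemma~\ref{lem:test} now gives
\[
n=\Omega\left(\frac K{m\eps}\left(\frac{\log N}{\log(1+32u)}
+\Big(1+\frac1{32u}\Big)\log\frac1\delta\right)\right).
\]
We have $\log(1+32u)\le\min\{32u,\,6\log(2+u)\}$ and $K/(m\eps u)=s/\eps^2$. Therefore
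\begin{equation}\label{eq:first}
n=\Omega\left(\frac s{\eps^2}\log\frac N\delta
+\frac K{m\eps}\left(\frac{\log N}{\log(2+u)}+\log\frac1\delta\right)\right).
\end{equation}

\paragraph{The second family.}
The context is uniform on $\{1,2\}^N\subseteq\calX$. Let $\eta=2\eps/b\le1/16$, and draw
$Y\in\{1,2\}$ as follows. Under $\calD_0$ it is uniform and independent of $x$. Under $\calD_i$,
given $x$, it equals $x(i)$ with probability $1/2+\eta$. The reward vector is the indicator of the
first $b$ actions of $B_Y$, so $\|r\|_1=b\le s$.

Under $\calD_i$, the policy $\pi_i$ has value $b/2+2\eps$ and every other policy has value $b/2$.
Given $(x,a)$, the feedback is a function of $Y$, even with full information. Both divergences in
(i) are thus at most $\eta^2/(1/4-\eta^2)\le5\eta^2$. Lemma~\ref{lem:test} applies with
$o_i\equiv1$, $\omega=1$ and $\kappa_0=\kappa_1=20\eps^2/b^2$. It gives
$n=\Omega(b^2\log(N/\delta)/\eps^2)$.

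Both families use the same class $\Pi$, so this bound and \eqref{eq:first} together give
$n=\Omega(n^\star)$.
\end{proof}

\subsection{Other Families of Sets}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
(a) We use the following theorem of \citet{cvz10}. Every point $q$ of a matroid base polytope can
be rounded to a random base, with indicator vector $X$, such that $\E X=q$ and, for every
$S\subseteq[K]$,
\[
\E\prod_{y\in S}X_y\le\prod_{y\in S}q(y),\qquad
\E\prod_{y\in S}(1-X_y)\le\prod_{y\in S}(1-q(y)).
\]
The first inequality gives \eqref{eq:second}. For \eqref{eq:mgf}, write $e^{v(y)X_y}$ as
$1+(e^{v(y)}-1)X_y$ when $v\ge0$, and as $e^{v(y)}+(1-e^{v(y)})(1-X_y)$ when $v\le0$. Then expand
the product, whose coefficients are nonnegative.

Let $q_0$ be a point of the base polytope with all coordinates at least $\mu_0$. In Phase~1, play
$\Round(q_0)$, take $\rho=\min\{\mu_0,1/b\}$, and replace the factor $\rho/\mu$ in $Z_t$ by the
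factor $\rho/q_0(y)$ inside the sum. Each summand is still at most one, and the conditional mean of
$Z_t(\pi)$ has the same form as before. Every $Q_{p,x}$ lies in the base polytope. The proofs of
Lemmas~\ref{lem:phase1} and~\ref{lem:phase2} and of Theorem~\ref{thm:main} therefore apply with
$\mu_0$ in place of $\mu$.

(b) Apply Theorem~\ref{thm:lower} with $\ell=\lfloor K/m\rfloor$ actions, list size one, sparsity
$\lfloor s/m\rfloor$ and accuracy $\eps/m$. Replace each action by one of the $\ell$ disjoint sets,
and give its reward to all $m$ members of that set. The resulting instances are $s$-sparse, and all
values are multiplied by $m$. Playing a set reveals exactly the reward of the original action. So
the number of samples required is
\[
\Omega\left(\frac{\lfloor s/m\rfloor}{(\eps/m)^2}\log\frac N\delta\right)
=\Omega\left(\frac{sm}{\eps^2}\log\frac N\delta\right).\qedhere
\]
\end{proof}

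\end{document}
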